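# A Short Proof of the Payoff-Aware Prediction Bound for Population Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of how a population responds to payoffs is fitted under some incentives and then used under others. Wang, Wang, Li and Xu recently bounded the one-step error of such a forecast by $B_\star(1+\gamma_w)\delta^2$. Here $\delta$ is the sampling interval, $B_\star$ is a regularity constant, and $\gamma_w$ measures how well the training payoffs cover the new one. We give a simpler proof with the same hypotheses and the same constant. Their analysis of the constrained least-squares fit uses a change of coordinates, a variational inequality and an estimate of a cross term. We replace it by locating the vertex of one parabola. The argument also covers approximate minimizers, and an explicit zero-sum example shows that the constant is optimal for every $\gamma_w\ge1$.

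## 1 Introduction

A population game records the share of agents using each of finitely many strategies, together with the payoff that each strategy earns [2]. A dynamic for the game turns these payoffs into changes of the shares. In Riemannian game dynamics [3], which include the replicator and projection dynamics, the velocity is a state-dependent positive semidefinite matrix applied to the payoff vector.

This form suggests a way to forecast the effect of an incentive that has never been tried: estimate the matrix from past trajectories, and apply it to the new payoffs. Wang, Wang, Li and Xu [1] develop this approach under the name **payoff-aware prediction**. Their main theorem [1, Theorem 4.3] bounds the one-step error whenever the new payoff direction is a linear combination of the training directions with controlled coefficients.

The error has two sources. One is the replacement of a flow by an Euler step, which is routine to bound. The other is the difference between the fitted matrix and the true one. The fit is constrained to the positive semidefinite cone, so the usual least-squares formula is unavailable. The proof in [1] passes to tangent coordinates, rewrites the objective in terms of a bias vector, and differentiates it to obtain a variational inequality. It then estimates the correlation between the bias and the fitting error.

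We instead restrict the original objective to the line through the true matrix ($t=0$) and the fitted matrix ($t=1$). The restriction is a nonnegative parabola, and its leading coefficient is the quantity to be bounded. Optimality places the vertex at $t\ge1$. Hence the leading coefficient is at most the value at $t=0$, which the Euler estimate already controls.

Our contributions are the following:

- We prove the theorem of [1] at full strength in three short steps (Appendix A.1). The proof uses no auxiliary lemma, no derivative of the objective and no cross-term estimate.
- We obtain the uniform-coverage corollary of [1] from a trace inequality, and we extend the theorem to approximate minimizers.
- We show by example that the constant is optimal, that comparing only the fitted and true matrices cannot give it, and that an exact minimizer need not exist.

## 2 Related Work

**Population games and payoff-aware prediction.** Sandholm [2] develops the general theory of population dynamics, and Mertikopoulos and Sandholm [3] introduce the Riemannian class. The prediction problem, the assumptions below, Theorem 4.1 and Corollary 4.2 are due to Wang et al. [1]. To our knowledge, theirs is the only earlier proof. We keep its first estimate, which is the standard local error bound for Euler's method [9], and its last, which applies Cauchy–Schwarz to the coverage condition. The segment between the two matrices also appears there. Our change is to the argument that connects these two estimates.

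**Least squares with misspecification and constraints.** Bounds of the form "approximation error times one plus an amplification factor" go back to Lebesgue's lemma. Lattimore, Szepesvári and Weisz [4, Section 4] and Maran and Szepesvári [5] prove such bounds for unconstrained regression, where the fit is linear in the data. For convex classes, a Pythagorean inequality is the standard substitute for linearity; see Lee, Bartlett and Williamson [6] and Liang, Rakhlin and Sridharan [7, Lemma 1]. The inequality that we read off the parabola is a weak form of this classical fact, and we prove it directly. Least squares over positive semidefinite matrices is known as the semidefinite Procrustes problem, and its infimum need not be attained. The matrices in our example follow the block construction of Gillis and Sharma [8, Theorem 3.1].

## 3 Preliminaries

**Notations.** The interior of the probability simplex in $\mathbb R^K$ is $\Delta_K^\circ$, and $\mathbf 1$ is the vector of ones. The columns of $U\in\mathbb R^{K\times(K-1)}$ form an orthonormal basis of $\mathbf 1^\perp$, so $U$ preserves Euclidean norms and $U^\top$ does not increase them. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, and $\mathbb S_+^{K-1}$ for the cone of symmetric positive semidefinite matrices of order $K-1$.

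### 3.1 Population Games and Dynamics

We work in the setting of [1]. The set $\mathcal U$ contains all training and prediction-time payoff functions $u:\mathcal X\to\mathbb R^K$. The domain $\mathcal X$ is the set of reachable states, so trajectories that start in $\mathcal X$ remain there.

**Assumption 3.1.** The domain $\mathcal X$ is a compact subset of $\Delta_K^\circ$.

**Assumption 3.2.** A single map $C_\star:\mathcal X\to\mathbb S_+^{K-1}$ governs the motion under all $u\in\mathcal U$:
$$\dot x_s=UC_\star(x_s)U^\top u(x_s).$$

**Assumption 3.3.** For positive constants $\Lambda,L_u,M,L_C$, all $u\in\mathcal U$ and all $x,y\in\mathcal X$,
$$
\begin{aligned}
\|u(x)\|&\le\Lambda, & \|u(x)-u(y)\|&\le L_u\|x-y\|,\\
\|C_\star(x)\|_{\mathrm{op}}&\le M, & \|C_\star(x)-C_\star(y)\|_{\mathrm{op}}&\le L_C\|x-y\|.
\end{aligned}
$$

Fix $\delta>0$. Let $\Psi_\delta^u(x)$ be the state reached from $x$ after time $\delta$ under $u$, and put
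$$B_\star=\tfrac12M\Lambda(L_C\Lambda+ML_u).$$

### 3.2 Payoff-Aware Prediction

At state $x$, the training payoff $v\in\mathcal U$ has distribution $\mathcal D_{\mathrm{tr}}(\cdot\mid x)$, and $\mathbb E_x$ denotes the corresponding expectation. For any square matrix $C$ of order $K-1$, define the residual and the risk by
$$
r_x^u(C)=\frac{\Psi_\delta^u(x)-x}{\delta}-UCU^\top u(x),
\qquad
R_x(C)=\mathbb E_x\|r_x^v(C)\|^2 .
$$
The risk is finite by Assumption 3.3. The one-step prediction error of $C$ under $u$ is $\delta\|r_x^u(C)\|$. As in [1], the fitted matrix $C^\star_{\delta,\mathrm{tr}}(x)$ is any minimizer of $R_x$ over $\mathbb S_+^{K-1}$. Statements about it presuppose that a minimizer exists, and Proposition 4.3 removes this requirement.

## 4 Bounding the Payoff-Aware Prediction Error

### 4.1 Theoretical Analysis

**Prediction under a new payoff function.** The main result says that the fitted matrix remains accurate for any payoff whose direction can be assembled from the training payoffs.

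**Theorem 4.1** ([1, Theorem 4.3]). *Let Assumptions 3.1–3.3 hold, and let $w\in\mathcal U$ and $0\le\gamma_w<\infty$. Assume that each $x\in\mathcal X$ admits a coefficient $\rho_x$ with*
$$
U^\top w(x)=\mathbb E_x\big[\rho_x(v)\,U^\top v(x)\big],
\qquad
\mathbb E_x\big[\rho_x(v)^2\big]\le\gamma_w^2. \tag{1}
$$
*Then*
$$
\sup_{x\in\mathcal X}\big\|\Psi_\delta^w(x)-x-\delta\,UC^\star_{\delta,\mathrm{tr}}(x)U^\top w(x)\big\|
\le B_\star(1+\gamma_w)\delta^2. \tag{2}
$$

The term $B_\star\delta^2$ bounds the error that the true matrix would itself make in an Euler step. The term $\gamma_wB_\star\delta^2$ accounts for using the fitted matrix in its place.

**Corollary 4.2** ([1, Corollary 4.4]). *Let Assumptions 3.1–3.3 hold. Assume that, for some $\mu>0$ and all $x\in\mathcal X$,*
$$\Sigma_{\mathrm{tr}}(x):=\mathbb E_x\big[U^\top v(x)v(x)^\top U\big]\succeq\mu I.$$
*Then every $w\in\mathcal U$ satisfies (2) with $\gamma_w=\Lambda/\sqrt\mu$.*

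Thus one constant serves all new payoffs once training excites every direction.

**Approximate minimizers.** The same parabola measures the cost of stopping short of the minimum.

**Proposition 4.3.** *Under the hypotheses of Theorem 4.1, fix $x\in\mathcal X$ and $\eta\ge0$. If $\widehat C\in\mathbb S_+^{K-1}$ satisfies $R_x(\widehat C)\le\inf_{C\in\mathbb S_+^{K-1}}R_x(C)+\eta^2$, then*
$$
\big\|\Psi_\delta^w(x)-x-\delta\,U\widehat CU^\top w(x)\big\|
\le B_\star(1+\gamma_w)\delta^2+\gamma_w\eta\delta .
$$

Such a matrix exists for every $\eta>0$, whether or not the infimum is attained.

### 4.2 Comparison with the Original Proof

The table compares Appendix A with [1, Appendices B.3 and B.4].

| Task | Proof in [1] | Present proof |
|---|---|---|
| Bound the Euler error | Integrate a Lipschitz bound | Same |
| Prepare the objective | Show that displacements are tangent, change coordinates, and substitute a bias vector | Not needed |
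| Use optimality | Differentiate the risk and derive a variational inequality | Locate the vertex of a parabola |
| Bound the fitting error | Apply Cauchy–Schwarz to a cross term and cancel a norm | Set $t=0$ |
| Use coverage | Apply Cauchy–Schwarz | Same |
| Deduce the corollary | Construct $\rho_x$ from $\Sigma_{\mathrm{tr}}(x)^{-1}$ and verify both parts of (1) | Use one trace inequality |

## 5 A Zero-Sum Example

The following example plays no part in the proof of Theorem 4.1. It shows how little room the theorem leaves.

**Construction.** Let $K=4$, $\Lambda=1/5$ and $C_\star\equiv I$, and put
$$\mathcal X=\{x:\mathbf 1^\top x=1,\ \|U^\top x\|\le\Lambda\}.$$
Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. The class $\mathcal U$ consists of the zero-sum payoffs
$$u_p(x)=U\big(pe_3^\top-e_3p^\top\big)U^\top x,\qquad p\perp e_3,\quad\|p\|=1 .$$
Every coordinate of a point of $\mathcal X$ is at least $1/4-1/5$, and each flow rotates $U^\top x$. Hence Assumptions 3.1–3.3 hold with $M=L_u=1$ and any $L_C>0$.

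Given $\gamma\ge1$, train on $u_{p_+}$ and $u_{p_-}$ with equal probabilities, where
$$p_\pm=\gamma^{-1}e_1\pm\sqrt{1-\gamma^{-2}}\,e_2,$$
and predict under $w=u_{-e_1}$. The formula for $u_p$ is linear in $p$, so (1) holds with $\rho_x\equiv-\gamma$ and $\gamma_w=\gamma$.

**Proposition 5.1.** *At the state $x=\frac14\mathbf 1+\Lambda Ue_3$, the following hold.*

1. *For $0<\delta<\pi$, a minimizer exists, and every minimizer has one-step error $\Lambda(1+\gamma)(1-\cos\delta)$ under $w$.*
2. *For $0<\delta<\pi$, some $C\in\mathbb S_+^3$ with $R_x(C)\le R_x(C_\star(x))$ has one-step error $\Lambda(1+2\gamma)(1-\cos\delta)$ under $w$.*
3. *For $\delta=\pi$, the risk has no minimizer over $\mathbb S_+^3$.*

**Results.** Here $B_\star=\frac12\Lambda(1+L_C\Lambda)$. By part 1, the ratio of the error to the bound in (2) tends to $1$ as $\delta,L_C\to0$, so the constant is optimal. By part 2, the inequality $R_x(\widehat C)\le R_x(C_\star(x))$ alone does not imply the theorem. A proof must compare the fit with some further matrix, as ours does along a segment. Part 3 corrects the remark in [1] that using the semidefinite cone guarantees a minimizer.

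## 6 Conclusions

The payoff-aware prediction bound follows from Euler's estimate, the position of the vertex of a parabola, and one application of Cauchy–Schwarz. This route keeps the original constant, which is optimal for $\gamma_w\ge1$, and it extends to inexact fits. The only property of the semidefinite cone that it uses is that the cone contains the segment from the true matrix to the fitted one.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

*Proof.* Fix $x\in\mathcal X$ and put
$$\widehat C=C^\star_{\delta,\mathrm{tr}}(x),\qquad H=\widehat C-C_\star(x),\qquad a=\mathbb E_x\|HU^\top v(x)\|^2 .$$

*Step 1: the Euler error.* Let $x_s$ be the trajectory from $x$ under any $u\in\mathcal U$. Its speed is at most $M\Lambda$, so $\|x_s-x\|\le M\Lambda s$. Changing the factors $C_\star$ and $u$ one at a time gives $\|\dot x_s-\dot x_0\|\le(L_C\Lambda+ML_u)\|x_s-x\|\le2B_\star s$. Therefore
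$$
\|r_x^u(C_\star(x))\|=\Big\|\frac1\delta\int_0^\delta(\dot x_s-\dot x_0)\,ds\Big\|\le B_\star\delta. \tag{3}
$$

*Step 2: the parabola.* We claim that $\sqrt a\le B_\star\delta$, and we may assume $a>0$. The risk of $C_\star(x)+tH$ is a quadratic in $t\in\mathbb R$ with leading coefficient $a$, so it can be written as
$$
R_x\big(C_\star(x)+tH\big)=a(t-t_0)^2+m. \tag{4}
$$
Every risk is nonnegative, so $m\ge0$. The matrices with $t\in[0,1]$ lie in $\mathbb S_+^{K-1}$ by convexity, so $t=1$ minimizes (4) on $[0,1]$. This forces $t_0\ge1$. Setting $t=0$ and using (3), we get $a\le R_x(C_\star(x))\le B_\star^2\delta^2$.

*Step 3: coverage.* By (1) and Cauchy–Schwarz, $\|HU^\top w(x)\|=\|\mathbb E_x[\rho_x(v)HU^\top v(x)]\|\le\gamma_w\sqrt a$. Hence
$$
\|r_x^w(\widehat C)\|\le\|r_x^w(C_\star(x))\|+\|HU^\top w(x)\|\le B_\star\delta+\gamma_w\sqrt a. \tag{5}
$$
By Step 2, this is at most $B_\star(1+\gamma_w)\delta$. Multiplying by $\delta$ gives (2). ∎

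### A.2 Proof of Corollary 4.2

*Proof.* Steps 1 and 2 do not use (1). Moreover,
$$a=\operatorname{tr}\big(H\Sigma_{\mathrm{tr}}(x)H^\top\big)\ge\mu\operatorname{tr}(HH^\top)\ge\mu\|H\|_{\mathrm{op}}^2 .$$
Thus $\|HU^\top w(x)\|\le\Lambda\sqrt{a/\mu}$, and (5) holds with $\gamma_w=\Lambda/\sqrt\mu$. ∎

### A.3 Proof of Proposition 4.3

*Proof.* Define $H$ and $a$ from the given $\widehat C$. Inequalities (3) and (5) do not use optimality, so it suffices to show that $\sqrt a\le B_\star\delta+\eta$. Assume $a>0$, and let $q(t)$ denote the parabola (4). Then $at_0^2\le q(0)\le B_\star^2\delta^2$, and $q(1)-q(t)\le\eta^2$ for all $t\in[0,1]$.

- If $t_0\ge1$, then $\sqrt a\le\sqrt a\,t_0\le B_\star\delta$.
- If $0\le t_0<1$, then $a(1-t_0)^2=q(1)-q(t_0)\le\eta^2$. Hence $\sqrt a=\sqrt a\,t_0+\sqrt a\,(1-t_0)\le B_\star\delta+\eta$.
- If $t_0<0$, then $a\le a(1-2t_0)=q(1)-q(0)\le\eta^2$. ∎

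### A.4 Proof of Proposition 5.1

*Proof.* Write $s=\sin\delta$ and $c=1-\cos\delta$. We have $U^\top u_p(x)=\Lambda p$, and the flow of $u_p$ carries $U^\top x=\Lambda e_3$ to $\Lambda(e_3\cos\delta+p\sin\delta)$. Therefore
$$
\delta\,r_x^{u_p}(C)=\Lambda U\big(sp-ce_3-\delta Cp\big). \tag{6}
$$
For $\sigma>0$ and $\kappa\in\mathbb R$, define
$$
C_{\sigma,\kappa}=\frac1\delta
\begin{pmatrix}\sigma&0&-\gamma\kappa\\0&\sigma&0\\-\gamma\kappa&0&\gamma^2\kappa^2/\sigma\end{pmatrix}\in\mathbb S_+^3 .
$$
Then $\delta C_{\sigma,\kappa}p_\pm=\sigma p_\pm-\kappa e_3$, and (6) gives
$$
R_x(C_{\sigma,\kappa})=\frac{\Lambda^2}{\delta^2}\big[(s-\sigma)^2+(c-\kappa)^2\big],
\qquad
R_x(I)=\frac{\Lambda^2}{\delta^2}\big[(s-\delta)^2+c^2\big].
$$

For part 1, we have $s>0$, and $C_{s,c}$ has zero risk. So every minimizer $\widehat C$ satisfies $\delta\widehat Cp_\pm=sp_\pm-ce_3$. Averaging these two equations and multiplying by $\gamma$ gives $\delta\widehat Ce_1=se_1-\gamma ce_3$. By (6) with $p=-e_1$, the error is $\Lambda(1+\gamma)c$.

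For part 2, take $C=C_{s,2c}$. Its risk is $\Lambda^2c^2/\delta^2\le R_x(I)$, and $\delta Ce_1=se_1-2\gamma ce_3$. By (6), its error is $\Lambda(1+2\gamma)c$.

For part 3, we have $s=0$ and $c=2$. The risk of $C_{\sigma,2}$ tends to zero as $\sigma\downarrow0$, so a minimizer $C$ would have zero risk and satisfy $\delta Cp_+=-2e_3$. Then $p_+^\top Cp_+=0$ while $Cp_+\ne0$, which is impossible for a positive semidefinite matrix. ∎

## B Limitations

Like the original theorem, these results concern the population risk and a single time step. They give no finite-sample guarantee. The optimality statement is asymptotic and is proved for $K=4$ and $\gamma_w\ge1$. We make no optimality claim for $\gamma_w<1$.
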